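# Minimax-Optimal Quantization for Gradients with Arbitrary Tails in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient quantization saves communication in distributed learning, but outliers make it hard to do with few bits. Yan, Li, Xiao, Hou and Song combined truncation with quantization. For symmetric power-law gradients with tail index $3<\gamma\le5$, they obtained a convergence bound whose quantization term does not decay with the number of rounds. We determine the optimal convergence error for smooth nonconvex objectives in high dimension, up to universal constants. The result covers arbitrary integrable tails of the sampling noise, arbitrary tails of the disagreement among the $N$ clients, and budgets both above and below one bit per entry. The optimal error is an explicit function of two truncation thresholds and an effective number of outlying clients. It is attained by a fixed-length quantizer that truncates outliers when the clients disagree mildly and otherwise reduces them modulo a lattice. The converse holds for all interactive protocols, including biased encoders with memory and shared randomness. As the disagreement grows, the bits needed per entry and descent step grow first polynomially, then logarithmically, and finally saturate at order $\log N$. For power laws we give closed forms for every $\gamma>2$.

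## I. Introduction

In distributed stochastic gradient descent (SGD), $N$ clients repeatedly upload $d$-dimensional gradients to a server. For large models these uploads dominate the cost of training, so each gradient is quantized to a small number $b$ of bits per entry [1].

The best guarantees for compressed nonconvex training assume finite variance. Multi-step compression [2] and error feedback with momentum [3] move the cost of compression into lower-order terms. For identical clients, Tyurin et al. [4] found the optimal tradeoff between sampling and communication for methods built on unbiased compressors. The converses in [2], [4] rely on a prescribed sparsifier, so they do not limit other uses of the same bits. Converses for arbitrary encoders are known for convex objectives [5]–[7].

Gradients are, however, often heavy-tailed. Under a moment assumption, optimal rates are known without compression [8], [9], and for scalar mean estimation from one-bit messages [10]. Yan et al. [11] studied heavy tails and quantization together in distributed SGD. They assume variance at most $\sigma^2$ and independent gradient entries that are symmetric about zero, with a power-law tail of index $3<\gamma\le5$ beyond $g_{\min}$. With $s=2^b-1$, batch size $B$, step size $\eta$ and initial gap $\Delta$, their Theorems 1 and 2 bound the average squared gradient norm over $T$ rounds by

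$$
\frac{2\Delta}{T\eta}+\frac{\sigma^2}{NB}+O_\gamma\Big(\frac{d\,g_{\min}^2}{N}\,s^{\frac{6-2\gamma}{\gamma-1}}\Big).\tag{1}
$$

The last term does not decay with $T$, and no converse is given.

In this paper we replace (1) by the minimax error. The contributions are the following.

(1) We give a fixed-length quantizer and a convergence bound for arbitrary tails, both across samples and across clients (Theorem 1). Symmetry, independent entries and finite variance are not needed.

(2) We prove a matching lower bound for all protocols in high dimension, with no logarithmic gap (Theorem 2).

(3) Under only the variance and smoothness assumptions of [11], we remove the error floor in (1), already at $b=1$ (Corollary 1).

(4) We evaluate the optimal error for every power law with a finite mean (Corollary 2).

Our formula reduces to that of [4] for identical clients with finite variance, and gives the exponent of [8], [9] when bits are unlimited. To our knowledge, its joint dependence on the tails and the bit budget is new, as is the cost of disagreement among clients.

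## II. Problem Formulation

The clients minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$, where $F_i(\theta)=\mathbb E\,\ell(\theta;\xi^{(i)})$ and $\xi^{(i)}$ is a sample of client $i$. We describe the tails by an integrable random variable $Z\ge0$ and numbers $\zeta_1\ge\dots\ge\zeta_N\ge0$. Let $Y=\zeta_I$, with $I$ uniform on $\{1,\dots,N\}$.

**Assumption 1 (Tail Envelopes).** For every $\theta$:

(a) Each client's noise $e=\nabla\ell(\theta;\xi^{(i)})-\nabla F_i(\theta)$ has mean zero, and $\mathbb P(\|e\|>t)\le\mathbb P(Z>t)$ for all $t$.

(b) For each $i$, the $i$-th largest of the numbers $\|\nabla F_j(\theta)-\nabla F(\theta)\|$ is at most $\zeta_i$.

**Assumption 2 (Smoothness).** $\nabla F$ is $\nu$-Lipschitz and $F(\theta_0)-\inf F\le\Delta$.

As in [11], only the average $F$ has to be $\nu$-smooth. The outlying clients may change with $\theta$.

A *protocol* proceeds in rounds. In round $t$ the server broadcasts $\theta_t$. Each client observes the gradients of $B$ fresh independent samples at $\theta_t$ and sends exactly $r=bd$ bits. Here $r$ is a positive integer, and $b$ may be less than one.

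A message may be any function of the client's observations so far, all messages of earlier rounds, and a shared random seed. The next query may be any function of the messages and the seed. The protocol knows $\nu$, $\Delta$ and the envelopes. Its *convergence error* is

$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2 .
$$

Below, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\ln_+x=\ln\max\{1,x\}$.

## III. Truncated and Wrapped Quantizer for Heavy-Tailed Gradients

### A. Quantizer

The algorithm runs in phases. During a phase the server holds fixed a point $\theta$ and a scale $\lambda$, which is its guess for the order of $\|\nabla F(\theta)\|$. Client $i$ averages its gradients into a vector $v_i$ and describes it with $R$ bits and a short header. Let $\delta\in(0,1)$ be a small universal constant.

**Gradient Truncation.** The header contains $\min\{\|v_i\|,\alpha\}$, rounded down to a multiple of $\delta\lambda$. The threshold $\alpha$ is chosen in Section IV.

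**Gradient Quantization.** The direction $w=v_i/\|v_i\|$ (any unit vector if $v_i=0$) is quantized after a random rotation, as in [12], [13]. Put $d'=\min\{d,R\}$ and $s=2^{\lfloor R/d'\rfloor}-1$. The seed supplies a uniformly random orthonormal frame $o_1,\dots,o_{d'}$, independently for each client and phase.

The client clips $\sqrt d\langle o_j,w\rangle$ to $[-\sqrt s,\sqrt s]$. It then rounds the result stochastically, without bias, to a neighboring point $q_j$ of the uniform $(s+1)$-point grid on that interval. The server decodes

$$
\hat w=\frac{\sqrt d}{d'c_s}\sum_{j\le d'}q_jo_j,\qquad c_s=\mathbb E\big[|X|\min\{|X|,\sqrt s\}\big],
$$

where $X$ has the law of $\sqrt d\langle o_1,w\rangle$. It multiplies $\hat w$ by the transmitted norm to obtain $\hat v_i$.

**Lemma 1 (Unbiasedness and Variance).** For every unit vector $w$, we have $\mathbb E\hat w=w$ and

$$
\mathbb E\|\hat w-w\|^2\le\omega:=\frac6{2^{R/(2d)}-1}\le\frac{18d}R .
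$$

The proof is in Appendix A. In *truncating mode* the server's estimate is $z=\frac1N\sum_i\hat v_i$.

**Gradient Wrapping.** When large local gradients nearly cancel, truncation can destroy the cancellation. Reduction modulo a lattice preserves it, an idea that goes back to [14], [15].

Let $O$ be a fresh uniformly random orthogonal matrix common to all clients. Put $\mathcal Wv=\sqrt d\,Ov/(N\lambda)$ and $L=1/\delta$. In *wrapping mode*, clients with $\|v_i\|\le\alpha$ act as above. Every other client sets a flag and rounds each entry of $\mathcal Wv_i$ stochastically to a multiple of $2L\cdot2^{-\lfloor R/d\rfloor}$. It sends the rounded vector, denoted $\mathcal W\hat v_i$, modulo $2L$.

The server computes $\sum_i\mathcal W\hat v_i$ modulo $2L$, takes the representative in $[-L,L)^d$, and applies $(N\mathcal W)^{-1}$ to obtain $z$.

**Scale Test.** The seed supplies $\lceil\delta^{-2}\rceil$ fresh standard Gaussian vectors $G_l$, common to all clients. Each header contains the numbers $\langle G_l,v_i\rangle/(N\lambda)$ modulo $2\pi$, to precision $\delta/N$. The server adds them over $i$ and averages the cosines of the sums over $l$ to get $\hat c$. It then sets

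$$
\hat\varrho=\big(-2\ln\max\{\hat c,e^{-1/2}\}\big)^{1/2}.
$$

Rotation, wrapping and scale estimation from wrapped sums were combined for secure aggregation in [16]. The scale update below is a form of zooming [17].

**Algorithm 1.** The inputs are a length $m$, a smallest scale $\lambda_{\min}$, a mode and a threshold rule. Set $R=\lceil mr/2\rceil$.

1. Set $\theta=\theta_0$. Let $\lambda$ be the least number $2^j\lambda_{\min}$, $j=0,1,\dots$, that is at least $\sqrt{2\nu\Delta}$.
2. Repeat the following phase of $2m$ rounds, broadcasting $(\theta,\lambda)$ throughout.
   - **Clients.** Average the $mB$ gradients of the first $m$ rounds into $v_i$. Send its description during the last $m$ rounds.
   - **Server.** Compute $\hat\varrho$ and $z$, and project $z$ onto the ball of radius $\lambda$. If $\hat\varrho>1/2$, double $\lambda$. If $\hat\varrho<1/8$, replace $\lambda$ by $\max\{\lambda/2,\lambda_{\min}\}$. Otherwise replace $\theta$ by $\theta-z/\nu$.

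### B. Performance Analysis

Write $\varrho=\|\nabla F(\theta)\|/\lambda$. Call a phase *accurate* if $|\hat\varrho-\min\{\varrho,1\}|\le1/64$ and, in case $\varrho\le1$, also $\|z-\nabla F(\theta)\|\le\lambda/64$.

**Lemma 2.** There is a universal $p_0>0$ with the following property. If Assumption 2 holds and each phase is accurate with probability at least $1-p_0$ given the past, then for every $T\ge1$,

$$
\mathcal E_T\le C\Big(\frac{\nu\Delta\,m}T+\lambda_{\min}^2\Big).
$$

A constant failure probability per phase is therefore harmless, and no union bound over phases is needed. The proof is in Appendix B.

## IV. Optimal Parameter Design

### A. Achievable Error

It remains to choose the threshold and the shortest phase that is accurate with probability $1-p_0$.

**Definition 1 (Relative Threshold).** For an integrable $X\ge0$ and $\epsilon>0$, let

$$
n_X(\epsilon)=\min\Big\{n\in[1,\infty):\ \mathbb E\min\Big\{\frac{X^2}{n\epsilon},X\Big\}\le\epsilon\Big\}.
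$$

Truncating $X$ at $n_X\epsilon$ leaves bias at most $\epsilon$ and second moment at most $n_X\epsilon^2$. This quantity is a reparametrization of Klass's $K$-function [18]. We also need the effective number of clients that can each move the average by $\epsilon$:

$$
H(\epsilon)=\sum_{i=1}^N\min\Big\{1,\frac{\zeta_i}{N\epsilon}\Big\}^2\le\min\Big\{N,\ \max\Big\{1,\frac{n_Y(\epsilon)}N\Big\}\Big\}.\tag{2}
$$

The inequality follows from $\min\{x,N\}^2\le n\min\{x^2/n,x\}$ with $n=\max\{N,n_Y\}$. Define

$$
\boxed{\ \mathsf M(\epsilon)=1+\frac{n_Z(\epsilon)}{NB}+\sqrt{\frac{n_Z(\epsilon)}{NBb}}+\frac1b\Big[\min\Big\{1,\frac{n_Y(\epsilon)}N\Big\}+\ln_+H(\epsilon)\Big]\ }\tag{3}
$$

This function is nonincreasing in $\epsilon$. Its first two terms are present without quantization, and the other two are the cost of the bit budget.

For a large universal constant $C_0$, take $m=\lceil C_0\mathsf M(\epsilon)\rceil$, $\lambda_{\min}=\epsilon/\delta$, and

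$$
\boxed{\ \alpha=\begin{cases}\lambda+\epsilon\big(n_Y+\frac{n_Z}{mB}\big)&\text{in truncating mode, used if }n_Y\le N,\\[2pt] N\lambda&\text{in wrapping mode, used if }n_Y>N.\end{cases}\ }\tag{4}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $bd\ge\log_2(2N)$. For every $\epsilon>0$ and $T\ge1$, Algorithm 1 with these parameters respects the bit budget and satisfies

$$
\mathcal E_T\le C\Big(\epsilon^2+\frac{\nu\Delta\,\mathsf M(\epsilon)}T\Big).\tag{5}
$$

The tail bound in Assumption 1(a) may be dropped if $n_Z$ is taken to be any number $n\ge1$ such that $\mathbb E\min\{\|e\|^2/(n\epsilon),\|e\|\}\le\epsilon$ for all clients and all $\theta$.

The proof is in Appendix C.

### B. Matching Lower Bound

**Theorem 2.** Let $0<\epsilon\le\sqrt{\nu\Delta}$. Suppose that each of $Z$ and $Y$ is either identically zero or almost surely at least $\epsilon$, and that

$$
1\le T\le\frac{\nu\Delta\,\mathsf M(\epsilon)}{\epsilon^2},\qquad d\ge C\,\frac{\nu\Delta}{\epsilon^2}\ln\frac{2NBT\nu\Delta}{\epsilon^2}.
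$$

Then for every protocol there is a problem satisfying Assumptions 1 and 2 on which

$$
\mathbb P\Big(\min_{0\le t\le T}\|\nabla F(\theta_t)\|\ge c\,\epsilon\Big)\ge\frac12 .
$$

The condition on $Z$ and $Y$ says that a nonzero envelope restricts only deviations larger than the target accuracy. The dimension condition is of the same kind as in the unquantized lower bounds [19], [20].

Let $\epsilon_T=\inf\{\epsilon>0:\nu\Delta\,\mathsf M(\epsilon)\le T\epsilon^2\}$. Apply Theorem 1 at $2\epsilon_T$ and Theorem 2 at $\epsilon_T/2$. Under their side conditions,

$$
\boxed{\ \inf_{\text{protocols}}\ \sup_{\text{problems}}\ \mathcal E_T\asymp\epsilon_T^2\ }\tag{6}
$$

with constants that do not depend on the tails or on any other parameter.

Theorem 2 is proved in Appendix D. The hard objective forces the protocol to solve about $\nu\Delta/\epsilon^2$ mean estimation problems one after another. The logarithm in (3) arises because a typical outlying client must reveal order $d$ bits at each of order $\ln H$ resolutions of its gradient.

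### C. Finite Variance and Power-Law Tails

We first return to the assumptions of [11].

**Corollary 1.** Let Assumption 2 hold, and let $\mathbb E\|\nabla\ell(\theta;\xi^{(i)})-\nabla F(\theta)\|^2\le\sigma^2$ for all $i$ and $\theta$, with unbiased local gradients. If $b\ge1$ and $bd\ge\log_2(2N)$, then Algorithm 1 achieves

$$
\mathcal E_T\le C\bigg[\sqrt{\frac{\nu\Delta\sigma^2}{NBT}}+\frac{\nu\Delta}T\Big(1+\frac{\ln\min\{N,B\}}b\Big)\bigg].
$$

The last term of (1) is thus replaced by a term of order $1/T$ that involves neither $d$, $g_{\min}$ nor $\gamma$.

**Corollary 2.** Let $\gamma>2$ and $\mathbb P(Z>t)=(g_0/t)^{\gamma-1}$ for $t\ge g_0$. For $x=g_0/\epsilon\ge1$, put

$$
\psi=\begin{cases}x^{(\gamma-1)/(\gamma-2)},&2<\gamma<3,\\ x^2\ln(ex),&\gamma=3,\\ x^2,&\gamma>3.\end{cases}
$$

For identical clients ($Y=0$),

$$
\mathsf M(\epsilon)\asymp_\gamma1+\frac\psi{NB}+\sqrt{\frac\psi{NBb}}+\frac1{Nb}.
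$$

If the disagreement follows the same power law, $\zeta_i=g_0(N/i)^{1/(\gamma-1)}$, then

$$
\mathsf M(\epsilon)\asymp_\gamma1+\frac\psi{NB}+\frac1b\ln\Big(1+\min\Big\{N,\frac\psi N\Big\}\Big).
$$

Both corollaries are proved in Appendix E. In the last formula, a descent step costs order $\psi/N$ bits per entry when $\psi\le N$. It costs order $\ln(1+\psi/N)$ when $N\le\psi\le N^2$, and order $\ln(1+N)$ beyond that. Throughout the range $3<\gamma\le5$ of [11], the tail index affects only the constants.

## V. Conclusion

We determined the minimax convergence error of quantized distributed learning under general tail envelopes. Truncation followed by unbiased quantization is optimal while the relative threshold of the disagreement is at most $N$. Past that point, wrapping the outliers attains the optimum.

The results are theoretical, and the constants are not optimized. Unlike the quantizer of [11], ours uses shared randomness and spreads one description over several rounds. The lower bound concerns high dimension and gradients evaluated at the broadcast point. It does not cover methods with local steps.

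## Appendix

### A. Proof of Lemma 1

The vector $\mathbb E[\sqrt d\,q_jo_j]$ is invariant under orthogonal maps that fix $w$, and its inner product with $w$ is $c_s$. Hence $\mathbb E\hat w=w$.

We have $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Since $t(t-\sqrt s)_+\le4t^4/(27s)$ for $t\ge0$, it follows that $c_s\ge1-4/(9s)$. The grid step is $2/\sqrt s$, so $\mathbb Eq_j^2\le1+1/s$. Therefore

$$
\mathbb E\|\hat w\|^2\le\frac d{d'}\cdot\frac{1+1/s}{(1-4/(9s))^2}\le\frac d{d'}\Big(1+\frac6s\Big),
$$

where the last step uses convexity in $1/s\in[0,1]$.

If $R\ge d$, the variance is at most $6/s$, and $s\ge2^{R/(2d)}-1$. If $R<d$, it is at most $7d/R$, and $2^{R/(2d)}-1\le R/(2d)$. In both cases it is at most $\omega$. Finally, $2^y-1\ge y\ln2$ gives $\omega\le18d/R$. ∎

### B. Proof of Lemma 2

Define

$$
\phi=\lambda^2\big(1+(4\varrho)^4\big)\ge32\|\nabla F(\theta)\|^2,\qquad V=\phi+10^6\,\nu\,(F(\theta)-\inf F).
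$$

Primes denote values after the phase. An accurate phase falls into one of three cases.

- If $\hat\varrho>1/2$, then $\varrho\ge31/64$ and $(4\varrho)^4\ge14$. Thus $\phi'=\lambda^2(4+(4\varrho)^4/4)\le\phi/2$.
- If $\hat\varrho<1/8$, then $\varrho\le9/64$ and $(4\varrho)^4\le1/9$. If $\lambda$ is halved, then $\phi'=\lambda^2(1/4+4(4\varrho)^4)\le2\phi/3$. Otherwise $\phi'=\phi\le\frac{10}9\lambda_{\min}^2$.
- In the remaining case, $7/64\le\varrho\le33/64$. Smoothness gives
$$\nu(F(\theta')-F(\theta))\le-\tfrac12\big(\|\nabla F(\theta)\|^2-\|z-\nabla F(\theta)\|^2\big)\le-\tfrac3{512}\lambda^2 .$$
Also $\varrho'\le2$, so $\phi'\le4097\lambda^2$ and $V'\le V-\phi$.

In each case $V'\le V-\phi/3+\lambda_{\min}^2$.

In an arbitrary phase, $\lambda$ changes by a factor of at most two and $\nabla F$ changes by at most $\lambda$. Hence $\phi'\le C\phi$ and $\nu(F(\theta')-F(\theta))\le(\varrho+\frac12)\lambda^2\le C\phi$. For small $p_0$ this yields

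$$
\mathbb E[V'-V\mid\text{past}]\le-\phi/4+\lambda_{\min}^2 .
$$

Since $\|\nabla F(\theta_0)\|^2\le2\nu\Delta$, initially $V\le C(\nu\Delta+\lambda_{\min}^2)$. Summing over $K=\lceil T/(2m)\rceil$ phases gives $T\mathcal E_T\le Cm(\nu\Delta+K\lambda_{\min}^2)$. This proves the claim for $T\ge2m$. For $T<2m$ we have $\mathcal E_T=\|\nabla F(\theta_0)\|^2\le2\nu\Delta$, which also suffices. ∎

### C. Proof of Theorem 1

We verify the hypothesis of Lemma 2, choosing first $\delta$ small and then $C_0$ large. Fix a phase, condition on the past, and recall that $\epsilon\le\delta\lambda$.

Put $\tau=n_Z\epsilon/(mB)\le N\epsilon$. Then $\alpha\le3N\lambda$, so the header takes $O(\delta^{-2}\log(2N/\delta))$ bits. For large $C_0$ it fits into the $\lfloor mr/2\rfloor$ bits available, because $r\ge\log_2(2N)$.

*Sampling noise.* Write $v_i=\nabla F_i+e_i$ and $\bar v=\frac1N\sum_iv_i$. Split each noise vector according to whether its norm exceeds $n_Z\epsilon$, and center both parts. This gives $e_i=e_i'+e_i''$, where the $e_i'$ are independent and centered, $\mathbb E\|e_i'\|^2\le\tau\epsilon$ and $\mathbb E\|e_i''\|\le2\epsilon$. Using also $(x-\tau)_+\le x^2/(4\tau)$, we obtain, for $t\ge\tau$,

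$$
\mathbb E\|\bar v-\nabla F\|\le3\epsilon,\qquad\mathbb E(\|e_i\|-\tau)_+\le3\epsilon,\qquad\mathbb E\min\{\|e_i\|,t\}^2\le6t\epsilon .\tag{7}
$$

This is the only use of Assumption 1(a).

*Scale test.* Given $\bar v$, the variable $\cos(\langle G_l,\bar v\rangle/\lambda)$ has mean $\exp(-\|\bar v\|^2/(2\lambda^2))$. Rounding and averaging each contribute expected error at most $\delta$. With (7), $\mathbb E|\hat c-e^{-\varrho^2/2}|\le5\delta$. Moreover,

$$
|\hat\varrho-\min\{\varrho,1\}|^2\le2\sqrt e\,\big|\hat c-e^{-\varrho^2/2}\big| .
$$

By Markov's inequality, the first accuracy condition fails with probability at most $C\delta$.

Assume now that $\varrho\le1$. With $h_i=\|\nabla F_i-\nabla F\|$, we have $\|v_i\|\le\lambda+h_i+\|e_i\|$.

*Truncating mode.* Put $t=n_Y\epsilon+\tau$, so that $\alpha=\lambda+t$. Assumption 1(b), Definition 1 and (7) give

$$
\frac1N\sum_i\mathbb E(\|v_i\|-\alpha)_+\le4\epsilon,\qquad\frac1N\sum_i\mathbb E\min\{\|v_i\|,\alpha\}^2\le3(\lambda^2+7t\epsilon).
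$$

Given the $v_i$, the quantization errors are independent and centered. Since $\omega\le36/(mb)$, their average has second moment at most

$$
\frac{3\omega}N(\lambda^2+7t\epsilon)\le C\lambda^2\Big(\frac{n_Y}{Nbm}+\frac{n_Z}{NBbm^2}\Big)\le\frac{C\lambda^2}{C_0}\le\delta^2\lambda^2 .
$$

Rounding the norms adds error at most $\delta\lambda$. Altogether $\mathbb E\|z-\nabla F\|\le9\delta\lambda$.

*Wrapping mode.* Let $\tilde z=\frac1N\sum_i\hat v_i$ and $\omega'=\max\{\omega,L^24^{-\lfloor R/d\rfloor}\}$. Given the $v_i$ and $O$, the mean of $\tilde z$ is within $\delta\lambda$ of $\bar v$. By (7) with $t=N\lambda$, its expected conditional variance is at most

$$
\omega'\lambda^2\sum_i\mathbb E\min\Big\{1,\frac{\|v_i\|}{N\lambda}\Big\}^2\le3\omega'\lambda^2(7+H).
$$

In this mode $R/d\ge C_0(1+\ln_+H)/2$, so the right side is at most $\delta^2\lambda^2$ for large $C_0$. Hence $\mathbb E\|\tilde z-\nabla F\|\le5\delta\lambda$.

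Let $a$ and $\tilde a$ be corresponding entries of $N\mathcal W\nabla F$ and $N\mathcal W\tilde z$. Let $[\tilde a]$ be the representative of $\tilde a$ in $[-L,L)$. Then

$$
|[\tilde a]-a|\le3|\tilde a-a|+3|a|\,\mathbf 1\{|a|>L/2\}.
$$

Indeed, the left side is at most $L+|a|$, and it equals $|\tilde a-a|$ when $|a|\le L/2$ and $|\tilde a-a|<L/2$. Since $\mathbb Ea^4\le3$, we have $\mathbb E[a^2\mathbf 1\{|a|>L/2\}]\le12\delta^2$. Taking Euclidean norms over the entries gives

$$
\mathbb E\|z-\nabla F\|\le(15+3\sqrt{12})\,\delta\lambda\le26\,\delta\lambda .
$$

In both modes the final projection does not increase the error. A phase is therefore accurate with probability at least $1-C\delta\ge1-p_0$, and Lemma 2 gives (5). ∎

### D. Proof of Theorem 2

Put $\kappa=10^{-6}$, $d_0=\lfloor d/4\rfloor$ and $D=2d_0$. We use three standard concentration bounds.

- If $G\sim\mathcal N(0,I_D/D)$, then $\mathbb P(\|G\|>2)\le e^{-cD}$.
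- If $V$ is a uniformly random $d_0$-dimensional subspace of $\mathbb R^D$ and $w$ is fixed, then $\mathbb P(\|P_Vw\|<\|w\|/2)\le e^{-cD}$.
- If $o$ is uniform on the unit sphere of $\mathbb R^n$ and $w$ is fixed, then $\mathbb P(|\langle o,w\rangle|\ge t)\le2e^{-nt^2/(2\|w\|^2)}$.

#### 1) Gaussian estimation from few bits

**Lemma 3.** Let $W,U_1,\dots,U_J$ be independent, with $U_j\sim\mathcal N(0,v_jI_{d_0})$. Let $\mu$ be any random $R$-bit string, possibly depending on them. If $\hat U_j$ is a function of $(W,\mu,U_1,\dots,U_{j-1})$, then

$$
\sum_{j=1}^J\Big(d_0-\frac{\mathbb E\|U_j-\hat U_j\|^2}{v_j}\Big)\le2R .
$$

*Proof.* Let $\Lambda(\mu)=\exp\sum_j(\|U_j\|^2-\|U_j-\hat U_j\|^2)/(2v_j)$. If $\mu$ is replaced by a fixed string, integrating out $U_J,\dots,U_1$ in turn shows that $\Lambda$ has mean one. Summing over strings gives $\mathbb E\Lambda(\mu)\le2^R$. Jensen's inequality finishes the proof. ∎

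In the next two lemmas, players run a deterministic interactive protocol in which each writes a fixed number of bits, at most $R$. The transcript $\Pi$ has two elementary properties. It is determined by one player's bits together with the other players' inputs. Also, each event $\{\Pi=\pi\}$ is a product set, so independent inputs stay independent given $\Pi$. We write $\operatorname{mmse}(X\mid W)=\mathbb E\|X-\mathbb E[X\mid W]\|^2$.

Lemma 4 is a variant of the Fisher information bound of [21].

**Lemma 4.** Let player $i$ hold $u+U_i$, where $u\sim\mathcal N(0,I_{d_0})$ and the $U_i\sim\mathcal N(0,I_{d_0}/\iota_i)$ are all independent. Then

$$
d_0-\operatorname{mmse}(u\mid\Pi)\le\min\{2R,d_0\}\sum_i\iota_i .
$$

*Proof.* Let $\hat U_i=\mathbb E[U_i\mid u,\Pi]$. Lemma 3, with $J=1$ and $W=(u,(U_j)_{j\ne i})$, gives $\iota_i\mathbb E\|\hat U_i\|^2\le\min\{2R,d_0\}$. The $U_i$ are independent given $(u,\Pi)$, so $\mathbb E\langle\hat U_i,\hat U_j\rangle=\mathbb E\langle U_i,U_j\rangle=0$ for $i\ne j$.

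The Gaussian vector $u-\sum_i\iota_iU_i$ is uncorrelated with every input, and hence independent of $\Pi$. Thus $\mathbb E[u\mid\Pi]=\mathbb E[\sum_i\iota_i\hat U_i\mid\Pi]$, whose second moment is at most $\sum_i\iota_i^2\mathbb E\|\hat U_i\|^2$. ∎

The next lemma produces the logarithm. Auxiliary Gaussian variables that make the inputs conditionally independent are a familiar tool in source coding [22]. We use them at many resolutions at once.

**Lemma 5.** Let $x_1,\dots,x_M\in(0,1]$ and $H_*=\sum_gx_g^2\ge1$. Let player $g$ hold $S_g$, where $S=(S_g)_g\sim\mathcal N(0,\Sigma\otimes I_{d_0})$ and

$$
\Sigma^{-1}=\operatorname{diag}(x_g^{-2})+(1-1/H_*)\mathbf 1\mathbf 1^{\mathsf T}.\tag{8}
$$

Then $\Sigma_{gg}\le x_g^2$, and $u=\sum_gS_g$ has law $\mathcal N(0,I_{d_0})$. If $\operatorname{mmse}(u\mid\Pi)\le d_0/1000$, then $R\ge Jd_0/7$, where $J=1+\lfloor\log_4H_*\rfloor$.

*Proof.* The first two claims follow from the Sherman–Morrison formula.

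Let $S_{-g}$ denote the inputs other than $S_g$. The conditional variance of an entry of $S_g$ given $S_{-g}$ is $1/(\Sigma^{-1})_{gg}\ge x_g^2/2$. For $1\le j\le J$ we can therefore write $S_g=W_g+Q_g$, with all vectors centered and jointly Gaussian, and with $Q_g\sim\mathcal N(0,4^{-j}x_g^2I)$ independent of $(W_g,S_{-g})$. These requirements determine the joint law, so

$$
\phi_{g,j}=\operatorname{mmse}(S_g\mid W_g,S_{-g},\Pi)
$$

is well defined.

*Step 1: the errors $\phi_{g,j}$ are small at each resolution.* Fix $j$. Partition the players greedily into blocks, closing a block $A$ as soon as $h_A=\sum_{g\in A}x_g^2$ reaches $2\cdot4^{j-1}$. Every block has $1+h_A\le4^j$. Since $4^{j-1}\le H_*$, there are at most $6H_*4^{-j}$ blocks.

For a block $A$, let $\Gamma=4^{-j}\operatorname{diag}(x_g^2\mathbf 1\{g\in A\})$. By (8),

$$
\|\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\|\le4^{-j}(1+h_A)\le1,
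$$

so $\Gamma\preceq\Sigma$. Write $S=W+Q$, with independent Gaussian parts of covariances $(\Sigma-\Gamma)\otimes I$ and $\Gamma\otimes I$. The inputs are independent given $W$, and hence given $(W,\Pi)$. Therefore

$$
\frac{d_0}{1000}\ge\operatorname{mmse}(u\mid W,\Pi)=\sum_{g\in A}\operatorname{mmse}(S_g\mid W,\Pi)\ge\sum_{g\in A}\operatorname{mmse}(S_g\mid W,S_{-g},\Pi).
$$

Each term on the right equals $\phi_{g,j}$, because $Q_g$ is independent of $(W,S_{-g})$ and $\Pi$ is a function of $(Q_g,W_g,S_{-g})$. Summing over blocks gives

$$
\sum_g\phi_{g,j}\le0.006\,d_0H_*4^{-j}.\tag{9}
$$

*Step 2: the costs of the resolutions add up.* Fix $g$. Write $S_g=W^0+U_1+\dots+U_{J+1}$, where the Gaussian $U_j$ are independent of each other and of $(W^0,S_{-g})$. Choose their variances so that $\sum_{l\ge j}U_l$ has covariance $4^{-j}x_g^2I$ for every $j\le J+1$.

For $j\le J$, let $\hat U_j$ be the conditional mean of $\sum_{l\ge j}U_l$ given $W^0+\sum_{l<j}U_l$, $S_{-g}$ and $\Pi$. Then

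$$
\mathbb E\|U_j-\hat U_j\|^2\le2\phi_{g,j}+\tfrac12\,4^{-j}x_g^2d_0 .
$$

Apply Lemma 3 with $v_j=\frac34\,4^{-j}x_g^2$, side information $(W^0,S_{-g})$, and the bits of player $g$. It gives

$$
\sum_{j=1}^J\Big(\frac{d_0}3-\frac83\cdot\frac{4^j\phi_{g,j}}{x_g^2}\Big)\le2R .
$$

Average over $g$ with weights $x_g^2/H_*$ and use (9). The result is $Jd_0(1/3-0.016)\le2R$, which implies the claim. ∎

#### 2) A hard estimation game

A *source* consists of a random *key* $(X_1,\dots,X_N)\in(\mathbb R^D)^N$ with $u=\frac1N\sum_iX_i\sim\mathcal N(0,I_D/D)$ and, given the key, a sample distribution of mean $X_i$ for each client $i$.

In the *$m$-round game*, each client receives $mB$ independent samples and writes $r$ public bits per round. Shared randomness is allowed. The server then lists $m$ points, and it wins if one of them is at distance less than $2\kappa$ from $u$. A source is *$m$-hard* if every strategy loses with probability at least $\kappa$.

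Put $\bar Z=Z/\epsilon$ and $z_i=\zeta_i/\epsilon$. A key is *regular* if $\|u\|\le2$ and, for every $i$, both $\|X_i-u\|\le6z_i$ and the distance of a sample from $X_i$ is stochastically dominated by $6\bar Z$.

**Lemma 6.** There is a universal $c_1>0$ with the following property. Let $Z,Y$ be as in Theorem 2, let $0\le m\le c_1\mathsf M(\epsilon)$ be an integer, and let $d\ge C\ln(2NB(m+1))$. Then there is an $m$-hard source whose key is regular with probability at least $1-(N+1)e^{-cD}$.

*Proof.* We define two sources and show that one of them is $m$-hard.

*Share source.* Every sample of client $i$ equals $X_i$. If $n_Y=1$, all clients form one group of size $k=N$, and we set $x_1=1$ and $X_i=S_1=u$.

If $n_Y>1$, then all $z_i\ge1$. Put $k=\lfloor N/n_Y\rfloor+1\le N$. Split the clients into consecutive groups of size $k$, the last possibly smaller. Set

$$
s_g=\frac2N\sum_{i\in g}z_i,\qquad x_g=\min\{1,s_g\}.
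$$

We claim that $H_*=\sum_gx_g^2\ge1$, by a blocking argument as in [23]. Otherwise $\sum_gs_g^2<1$. Because the $z_i$ are sorted, this implies

$$
\sum_{i\le k}z_i<\frac N2,\qquad k\sum_{i>k}z_i^2\le\sum_g\Big(\sum_{i\in g}z_i\Big)^2<\frac{N^2}4 .
$$

Then $n=N/k$ satisfies $\frac1N\sum_i\min\{z_i^2/n,z_i\}<3/4$. Since $1\le n<n_Y$, this contradicts Definition 1.

Draw $S\sim\mathcal N(0,\Sigma\otimes I_D/D)$, with $\Sigma$ as in (8), and put $X_i=2z_iS_g/s_g$ for $i\in g$. Then $u=\sum_gS_g$. The key is regular whenever $\|u\|\le2$ and $\|S_g\|\le2x_g$ for all $g$.

If $n_Y>N$, then $k=1$ and $H_*\ge H$. If $n_Y\le N$, then $H\le1$ by (2). In every case,

$$
\frac{1+\lfloor\log_4H_*\rfloor}k\ge c\Big[\min\Big\{1,\frac{n_Y}N\Big\}+\ln_+H\Big].\tag{10}
$$

*Noise source.* This source is used only if $n_Z>1$, in which case $\bar Z\ge1$. Put $w=\min\{\bar Z^2/n_Z,\bar Z\}$. By continuity $\mathbb Ew=1$, and so $\mathbb E[w^2/\bar Z^2]\le1/n_Z$. Set $X_i=u$, and let each sample be

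$$
wu+\bar Z\,G\,\mathbf 1\{\|G\|\le2\},
$$

with fresh independent $\bar Z$ and $G\sim\mathcal N(0,I_D/D)$. The sample has mean $u$. If $\|u\|\le2$, it lies within $4\bar Z$ of $u$, so the key is regular.

*From a list to one estimate.* Every source is $0$-hard, so let $m\ge1$. Suppose that some strategy loses with probability less than $\kappa$. For the noise source, delete the indicators $\mathbf 1\{\|G\|\le2\}$. This changes the losing probability by at most $NBm\,e^{-cD}\le\kappa$.

Draw an independent uniformly random $d_0$-dimensional subspace $V$. Reveal to everyone the seed, $V$, all values of $\bar Z$, and the $V$-components of all the Gaussian vectors. The server selects the listed point $y$ that minimizes $\|P_V(y-u)\|$. It projects this point onto $V^\perp$ and then onto the ball of radius two, obtaining $\hat u$.

With probability at least $1-3\kappa$, the game is won, $\|u\|\le2$, and $\|P_V(y-u)\|\ge\|y-u\|/2$ for every listed $y$. On this event $\|\hat u-P_{V^\perp}u\|\le4\kappa$. The error is always at most $2+\|u\|$, so for large $D$,

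$$
\mathbb E\|\hat u-P_{V^\perp}u\|^2\le16\kappa^2+48\kappa+\mathbb E\big[(2+\|u\|)^2\mathbf 1\{\|u\|>2\}\big]\le50\kappa .
$$

For the noise source, let $\iota_i$ be the sum of $w^2/\bar Z^2$ over the samples of client $i$. The weighted least-squares estimate of $P_{V^\perp}u$ from these samples has Gaussian error of covariance $I_{d_0}/(D\iota_i)$. Given what has been revealed, the least-squares residuals are independent of $P_{V^\perp}u$ and of all the estimates. Reveal the residuals too, so that each client's only private input is its estimate.

By Markov's inequality we can fix the revealed data so that the conditional mean squared error is at most $150\kappa$ and, for the noise source, $\sum_i\iota_i\le3NBm/n_Z$. Multiply the $V^\perp$-components by $\sqrt D$. We now have a deterministic protocol in dimension $d_0$ with

$$
\operatorname{mmse}(u\mid\Pi)\le300\kappa d_0\le d_0/1000 .
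$$

*Conclusion.* For the share source, treat each group as one player. Lemma 5 gives $kmr\ge(1+\lfloor\log_4H_*\rfloor)d_0/7$. By (10), $m$ is at least a constant times the last term of (3).

For the noise source, Lemma 4 gives

$$
0.999\,d_0\le\frac{3NBm}{n_Z}\min\{2mr,d_0\}.
$$

So $m$ is at least a constant times the second and third terms of (3). If $n_Z=1$, those two terms sum to at most $2+1/(Nb)$ and are dominated by the others.

Thus, if neither source is $m$-hard, then $m\ge c\,\mathsf M(\epsilon)$. Take $c_1<c$. ∎

#### 3) An objective that chains the games

The randomly rotated chain and the soft projection below follow [19], [20]. The added feature is a gate at each link, which opens only when the query contains an accurate estimate of the mean of a key.

Fix smooth functions $\varphi,\Psi,\Phi$ on $\mathbb R$ with compactly supported derivatives, such that:

- $\varphi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$;
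- $\Psi$ is nondecreasing, vanishes on $[-\frac12,\frac12]$, and has $\Psi'(t)\ge1$ for $1\le|t|\le4$;
- $\Phi$ is nonnegative and nondecreasing, and $\Phi'\ge2$ on $[-1,1]$.

Let $\rho_L(x)=\frac x{\|x\|}\int_0^{\|x\|}\varphi(t/L)\,dt$, with $\rho_L(0)=0$. This map is $1$-Lipschitz and is the identity on the ball of radius $L$. Its norm is at most $2L$, and its second derivative has norm at most $C/L$.

For $a\in\mathbb R^K$, put

$$
\beta_k(a)=\varphi(|a_k|)\;\varphi\Big(2\sum_{j<k}\varphi(|a_j|-2)^2\Big).
$$

On the closed support of $\beta_k$ we have $|a_k|\le2$ and $|a_j|\ge3$ for all $j<k$. These supports are therefore disjoint. On the support, the inner sum of squares is at most one, so its gradient has norm at most $C$. Its Hessian is diagonal and bounded. Hence $\|\nabla\beta_k\|$ and $\|\nabla^2\beta_k\|$ are at most $C$, uniformly in $k$ and $K$.

Take $K$ keys with means $u_1,\dots,u_K$, and orthonormal vectors $o_1,\dots,o_K\in\mathbb R^{d-D}$. A sample $\xi=(\xi_1,\dots,\xi_K)$ of a client consists of one independent sample for each key. For $\theta=(x,y)\in\mathbb R^{d-D}\times\mathbb R^D$, let $a_j=\langle o_j,\rho_L(x)\rangle$ and

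$$
\ell(\theta;\xi)=\frac{\|\theta\|^2}2-A\sum_{j=1}^K\Psi(a_j)-\sum_{k=1}^K\beta_k(a)\Big[\langle\xi_k,\rho_3(y)\rangle+\varphi\Big(\frac{\|y-u_k\|}\kappa\Big)\Phi(a_k)\Big].\tag{11}
$$

The loss is affine in $\xi$, so $F$ is obtained by replacing each $\xi_k$ with $u_k$.

**Lemma 7.** There are universal constants $A,C_2$ and a radius $L\le C\sqrt K$ such that the following hold whenever all $\|u_k\|\le2$.

(i) $F$ is $C_2$-smooth, and $F(0)-\inf F\le C_2K$.

(ii) For each $\theta$ there is an index $k$ such that $\|\nabla\ell(\theta;\xi)-\nabla\ell(\theta;\xi')\|\le C_2\|\xi_k-\xi_k'\|$ for all $\xi,\xi'$.

(iii) If $|a_K|<1$, then $\|\nabla F(\theta)\|\ge\kappa$.

*Proof.* Write $F=\frac12\|\theta\|^2-P(a,y)$, with $P=A\sum_j\Psi(a_j)+P_0$. Near any point, at most one term of $P_0$ is nonzero. So $P_0$, its gradient and its Hessian are bounded by a universal $C'$. Take $A=C'+5$. Then $|P|\le CK$, $\|\nabla^2P\|\le C$ and $\|\nabla_aP\|\le C''\sqrt K$. Take $L=C''\sqrt K+1$. The chain rule gives (i), and disjointness of the supports gives (ii).

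For (iii), suppose first that $\|x\|\ge L$. Then $\|\nabla_xF\|\ge L-C''\sqrt K=1$. Otherwise $\langle o_j,\nabla_xF\rangle=a_j-\partial_{a_j}P$. If some $|a_j|\in[1,4]$, this is at most $4-A+C'=-1$.

In the remaining case, let $k$ be the first index with $|a_k|<1$. Locally $\beta_k=1$ and all other $\beta_j$ vanish. There are three possibilities.

- If $\|y-u_k\|\le\kappa$, then $\langle o_k,\nabla_xF\rangle\le a_k-\Phi'(a_k)\le-1$.
- If $\|y\|\ge3$, the gate $\varphi(\|y-u_k\|/\kappa)$ vanishes locally, and $\|\nabla_yF\|\ge\|y\|-\|u_k\|\ge1$.
- Otherwise $\nabla_yF$ equals $y-u_k$ times a factor of at least one, because $\varphi'\le0\le\Phi$. Its norm therefore exceeds $\kappa$. ∎

#### 4) Completion of the proof

Translate so that $\theta_0=0$. For a small universal $c_0$, put

$$
\epsilon_0=c_0\epsilon,\qquad K=\Big\lfloor\frac{\nu\Delta}{(C_2\epsilon_0)^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{2T}{\kappa K}\Big\rfloor .
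$$

If $c_0$ is small enough, then $K$ exceeds any prescribed constant, $m\le T$, and $m\le(4C_2^2c_0^2/\kappa)\mathsf M(\epsilon)\le c_1\mathsf M(\epsilon)$.

Draw $K$ independent keys from the source of Lemma 6, and independently a uniformly random frame $o_1,\dots,o_K$. By the dimension condition, all keys are regular with probability at least $0.9$.

The rescaled loss

$$
\frac{C_2\epsilon_0^2}\nu\;\ell\Big(\frac{\nu\theta}{C_2\epsilon_0};\xi\Big)
$$

has gradient $\epsilon_0\nabla\ell$. For regular keys and $6C_2c_0\le1$, it satisfies Assumptions 1 and 2 by Lemma 7(i) and (ii). It therefore suffices to show that a protocol run on (11) is likely to have $|a_K|<1$ at all of $\theta_0,\dots,\theta_T$. Extend the protocol arbitrarily past round $T$.

*An ideal run.* Let $\ell^{(k)}$ be (11) with $a_j$ replaced by zero for all $j\ge k$, except in the factor $\Phi(a_k)$. If $|a_j|<1/2$ for all $j\ge k$, then $\ell=\ell^{(k)}$ near $\theta$.

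The ideal run has stages $1,\dots,K$. In stage $k$, queries are answered with $\nabla\ell^{(k)}$. The last query of the stage is the first one with $\|y-u_k\|<2\kappa$. Before that query, the $k$-th gate and its gradient vanish. The answers then depend only on the query, on $o_j,u_j,\xi_j$ for $j<k$, and on $\xi_k$. The last answer may also depend on $o_k$ and $u_k$.

*Many stages are long.* Condition on the seed, the frame, and keys $1,\dots,k-1$ with all their samples. These determine the run up to the start of stage $k$, and they are independent of key $k$ and its samples.

From that point, clients holding only samples of key $k$ can simulate the protocol for $m$ rounds, computing answers as if the gate were closed. The server lists the $y$-parts of the $m$ queries. This is a strategy for the $m$-round game. If it loses, the simulation is exact and stage $k$ contains at least $m+1$ queries. By $m$-hardness, this has conditional probability at least $\kappa$.

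Call such a stage long, and count a stage that never starts as long. The number of long stages stochastically dominates a binomial variable with parameters $(K,\kappa)$. For large $K$, it is at least $\kappa K/2$ with probability at least $0.9$. Since $\kappa K(m+1)/2>T$, the ideal run then includes rounds $0,\dots,T$.

*The ideal run is the true run.* Fix $t\le T$ and $j\le K$. Whether round $t$ lies in one of the stages $1,\dots,j$ is determined by the seed, the keys, the samples and $o_1,\dots,o_{j-1}$. On that event, so is its query.

Given these data, $o_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2-K$. Also $\|\rho_L\|\le C\sqrt K$. Hence the probability that round $t$ lies in these stages and has $|a_j|\ge1/2$ is at most $2e^{-cd/K}$. By a union bound and the dimension condition, with probability at least $0.9$ this happens for no pair $(t,j)$.

With probability at least $0.7$, all three good events hold. By induction on $t$, the true and ideal runs then agree through round $T$, and every query has $|a_K|<1/2$. Lemma 7(iii) shows that the rescaled objective has gradient norm at least $\kappa c_0\epsilon$ at each query. Averaging over the keys and the frame yields one fixed regular instance on which this holds with probability at least $1/2$. ∎

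### E. Proofs of Corollaries 1 and 2

*Corollary 1.* The hypothesis gives $\mathbb E\|e\|^2\le\sigma^2$ and $\|\nabla F_i-\nabla F\|\le\sigma$. Theorem 1 therefore applies with $\zeta_i=\sigma$ and $n_Z=\max\{1,\sigma^2/\epsilon^2\}$.

Put $q=\sigma^2/(NB\epsilon^2)$. Then $H\le\min\{N,Bq\}$, so $\ln_+H\le\ln\min\{N,B\}+q$. For $b\ge1$ this gives $\mathsf M\le C(1+q+b^{-1}\ln\min\{N,B\})$. Choose $\epsilon^4=\nu\Delta\sigma^2/(NBT)+(\nu\Delta/T)^2$ in (5). ∎

*Corollary 2.* Constants here may depend on $p=\gamma-1$. For $a\ge1$, let $h(a)$ equal $a^{2-p}$, $\ln(ea)$ or $1$ according as $p<2$, $p=2$ or $p>2$.

For $X=Z/g_0$, integrating the tail shows that $\mathbb E\min\{X^2,aX\}$ and $\mathbb E\min\{X,a\}^2$ both have order $h(a)$. For the power-law profile, the tail of $X=Y/g_0$ is within a factor two of $t^{-p}$ on $(1,N^{1/p})$ and vanishes beyond. Both expectations then have order $h(\min\{a,N^{1/p}\})$.

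The inequality in Definition 1 reads $x^2\,\mathbb E\min\{X^2,(n/x)X\}\le n$, and $X\ge1$ forces $n\ge x$. Solving it gives

$$
n_Z\asymp\psi,\qquad n_Y\asymp\min\{\psi,\ x^2h(N^{1/p})\}.
$$

For identical clients we have instead $n_Y=1$ and $H=0$, which proves the first formula.

For the second formula, note that $x^2h(N^{1/p})\ge\min\{\psi,N\}$ in all three cases. Thus $\min\{1,n_Y/N\}\asymp\min\{1,\psi/N\}$. Together with (2), this bounds the bracket in (3) above by a constant times $\ln(1+\min\{N,\psi/N\})$. It also gives the matching lower bound when $\psi\le N$.

Let $\psi>N$. If $x\ge N$, then $H=N$. Otherwise

$$
H\asymp\frac{x^2}N\,h\big(\min\{N/x,\ N^{1/p}\}\big).
$$

This has order $\psi/N$ for $p>2$ and order $(\psi/N)^{p-1}$ for $p<2$. For $p=2$, it is at least of order $\psi/N$ when $x\le N^{3/4}$, and at least of order $\sqrt N$ otherwise. In each case $1+\ln_+H$ is at least a constant times $\ln(1+\min\{N,\psi/N\})$.

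Finally, $\sqrt{\psi/(NBb)}$ is at most $1+\psi/(Nb)$ and also at most $\psi/(NB)+1/b$. The first bound absorbs it into the other terms when $\psi\le N$, and the second does so when $\psi>N$. ∎
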